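# A Shtarkov bound for prediction with sequentially coded side information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction under logarithmic loss when a compressor, looking $d$ symbols ahead, sends the predictor one of $M$ messages at each of $n$ steps. For a single message sent in advance, Shkel, Raginsky and Verdú placed the minimax regret within $\log 2$ of the logarithm of a Shtarkov sum. They left open the sequential case, where their construction loses $\log 2$ at every step. We introduce sequential Shtarkov sums and show that, with unlimited lookahead, the total penalty is at most $\log M$ for every horizon. Once $d$ exceeds a multiple of $\log n$, the worst-case penalty is $\log(n/d)$ to leading order, and we prove a matching converse. In the batch setting we replace the gap $\log 2$ by a sharp bound that vanishes as the Shtarkov sum grows.

## 1. Introduction

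We consider a predictor that observes a sequence one symbol at a time. Before seeing $x_t$, it announces a distribution $\hat P$, and it then pays

$$\ell(x_t,\hat P)=\log\frac1{\hat P(x_t)}.$$

Without help, its minimax regret against a class of experts is the logarithm of the Shtarkov sum (Shtarkov, 1987). Shkel et al. (2018) added a compressor that knows the whole sequence and sends one of $M$ messages before prediction starts. Their Theorem 2 bounds the regret $\mathcal V$ by

$$\log S\le \mathcal V\le \log S+\log 2, \tag{1}$$

where $S$ is the Shtarkov sum divided by $M$. In their Section 5 they ask for an achievability result when messages are sent over time and the compressor sees only a limited distance ahead. They note that chaining their construction costs $\log2$ per step, and they suggest adapting arithmetic coding (Rissanen, 1976).

This work answers that question. Theorem 1 bounds the regret from both sides for arbitrary expert classes, and its one-step case already sharpens (1). The penalty $n\log 2$ falls to $\log M$ with unlimited lookahead, and to about $\log(n/d)$ with lookahead $d$ of at least logarithmic order. Section 4 shows that both penalties are asymptotically optimal and that logarithmic lookahead is necessary. Theorem 2 gives the best possible replacement for the upper bound in (1) whenever $S\ge1+1/M$.

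Several neighboring problems have been studied. Shayevitz et al. (2014) use arithmetic coding to make the expected redundancy of lossless codes for memoryless sources decay exponentially with delay. Asnani and Weissman (2011) treat lookahead for stochastic sources. Linder and Lugosi (2001) and Weissman and Merhav (2002) give randomized limited-delay codes for individual sequences under bounded distortion. Liu et al. (2024) obtain Shtarkov sums for side information that is shared by all experts. Here the systems are deterministic, the loss is unbounded, and each expert chooses its own messages. To our knowledge, (1) and its chained version were the best general bounds in this setting.

## 2. Preliminaries

The alphabet $\mathcal X$ has finite size $K$, the message budget is $M\ge2$, and logarithms without a subscript are natural. We regard strings $u$ of length $|u|\le n$ as nodes of a tree with root $\emptyset$. The children of $u$ are the strings $ua$, $a\in\mathcal X$.

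### 2.1 Compressor-predictor systems with lookahead

**Definition 1** *A system $\mathsf f$ with lookahead $d\in\{0,1,\dots,\infty\}$ consists of the following mappings, for $1\le t\le n$:*

$$\begin{aligned}\textit{Compressor:}\quad&\mathsf f_{\mathsf c,t}:\mathcal X^{\min\{t+d,n\}}\to\{1,\dots,M\},\\ \textit{Predictor:}\quad&\mathsf f_t:\{1,\dots,M\}^t\times\mathcal X^{t-1}\to\mathcal P(\mathcal X).\end{aligned}$$

*If $x\in\mathcal X^n$ produces the messages $m^n$, its loss is $L_{\mathsf f}(x)=-\sum_t\log \mathsf f_t(x_t|m^t,x^{t-1})$.*

We call a system *causal* if $d=0$. This is the model of Shkel et al. (2018, Definition 7) with a constant budget, since earlier messages are then functions of $x^{t-1}$. A causal system is *regular* if, for each value of $m_t$, it puts mass only on symbols that would produce $m_t$. Shkel et al. assume regularity throughout their regret analysis. Their batch setting is the case $n=1$, with the entire sequence treated as one symbol.

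### 2.2 Regret and Shtarkov sums

**Definition 2 (Regret)** *For a class $\mathcal F$ of systems, let $w(x)=\sup_{\mathsf f\in\mathcal F}e^{-L_{\mathsf f}(x)}$, and assume $w\not\equiv0$. The regret of $\mathsf g$ is*

$$\max_{x:\,w(x)>0}\{L_{\mathsf g}(x)+\log w(x)\}.$$

*Its infimum over systems with lookahead $d$ is denoted by $\mathcal V_{n,d}$.*

The ordinary Shtarkov sum is $S=M^{-n}\sum_xw(x)$. It ignores the times at which messages are available, and Example 3 shows that it cannot control $\mathcal V_{n,d}$ in general. We therefore introduce a family of sums.

**Definition 3 (Sequential Shtarkov sums)** *For $\Gamma\in[1,\infty]$, a $\Gamma$-envelope of $w$ is a pair of nonnegative functions $(H,W)$ on the tree such that $H\ge w$ on $\mathcal X^n$ and*

$$H(u)\ge\max_aH(ua),\qquad W(u)\ge\frac1M\sum_aW(ua),\qquad H(u)\le W(u)\le\Gamma H(u).$$

*The last inequality is omitted when $\Gamma=\infty$. Let $S_\Gamma$ be the least possible value of $W(\emptyset)$.*

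The least envelope is computed backwards from $H=W=w$. With $h=\max_aH(ua)$, set

$$W(u)=\max\Big\{h,\frac1M\sum_aW(ua)\Big\},\qquad H(u)=\max\{h,W(u)/\Gamma\}. \tag{2}$$

We have $S\le S_\infty\le S_\Gamma\le S_1$.

For regular causal experts, $S_\infty=S$. Indeed, the probabilities that such an expert would assign to the possible next symbols add up to $M$. Hence $M^{|u|-n}\sum_ve^{-L_{\mathsf f}(uv)}$ is the probability it has assigned to $u$, which is at least every $e^{-L_{\mathsf f}(uv)}$. It follows that $H(u)=\max_vw(uv)$ and $W(u)=M^{|u|-n}\sum_vw(uv)$ form an $\infty$-envelope.

## 3. Bounds on regret

We first show that every system yields an envelope, and develop tools for turning envelopes into systems. We then combine these into a Shtarkov bound.

### 3.1 Envelopes and compressor-predictor systems

Suppose that $\mathsf g$ has regret at most $\log C$. A *state* at the node $x^t$ is a pair $\sigma=(x^t,m^t)$ produced by some sequence. Its *capacity* is

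$$c(\sigma)=C\prod_{i\le t}\mathsf g_i(x_i|m^i,x^{i-1}).$$

Two properties are immediate.

- **(C1)** If $x$ produces $\sigma$, then $c(\sigma)\ge w(x)$.
- **(C2)** For each fixed string of further messages, the corresponding descendants of $\sigma$ have total capacity at most $c(\sigma)$.

**Lemma 1** *If a system with lookahead $d$ has regret at most $\log C$, then $w$ has a $K^d$-envelope with $W(\emptyset)=C$.*

**Proof** There are at most $K^d$ states at $u$. Let $H(u)$ be their largest capacity and $W(u)$ their total capacity, and apply (C1) and (C2). ∎

To construct systems, we describe how capacity is divided. An *allocation* gives each node a collection of *pieces* of nonnegative size. The root has one piece, of size $C$. At a node $u$, we make $M$ numbered copies of each piece and cut each copy into parts. Each child receives at most one part of a given copy, and leftovers may be discarded. The *label* of a piece is the string of copy numbers in its ancestry.

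**Lemma 2** *Suppose every $x\in\mathcal X^n$ has a piece of size at least $w(x)$, and the compressor sends the label of such a piece. Then some predictor achieves regret at most $\log C$.*

**Proof** Pieces at the same node have distinct labels. Consider copy $m_t$ of the piece labelled $m^{t-1}$ at $u$. Let $\mathsf g_t(a|m^t,u)$ be the fraction of it given to $ua$, increasing these fractions if necessary to obtain a distribution. For absent pieces and pieces of size zero, predict arbitrarily. The product of the probabilities along $x$ is at least $w(x)/C$. ∎

For $h,D\ge0$, we say that a collection *covers* $(h,D)$ if some nonempty subcollection has sizes $c_i$ with $\sum_i(c_i-h)\ge D$. The next lemma combines the wrap-around rule of McNaughton (1959) with an overhead for each piece, as in bin packing with fragmentation (Menakerman and Rom, 2001).

**Lemma 3** *Suppose the pieces at $u$ cover $(h,D)$. Given $r\ge1$ children and nonnegative numbers $h_i\le h$ and $D_i$ with*

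$$MD\ge\sum_{i=1}^rD_i+\sum_{i=2}^rh_i,$$

*we can give the $i$th child pieces covering $(h_i,D_i)$, for all $i$ simultaneously.*

**Proof** The copies cover $(h,MD)$. It suffices to divide a collection covering $(h,D'+h_r+D_r)$ into two collections covering $(h,D')$ and $(h_r,D_r)$, and then repeat.

Take a witnessing subcollection and drop its pieces smaller than $h$. Let $j\ge1$ be the first index for which $z=\sum_{i\le j}(c_i-h)-D'\ge0$, and cut a part of size $z$ from piece $j$. The first $j$ pieces now cover $(h,D')$. The part cut off and the later pieces satisfy $(z-h_r)+\sum_{i>j}(c_i-h_r)\ge D_r$. ∎

Fix an envelope, and call $u$ *$(\theta,Z)$-good* if its pieces cover $(\theta H(u),ZW(u))$. A $(1,0)$-good leaf has the piece required by Lemma 2. Since $\sum_aH(ua)\le\sum_aW(ua)\le MW(u)$, Lemma 3 gives our first rule.

- **(R1)** If $u$ is $(\theta,Z+\theta)$-good, all its children can be made $(\theta,Z)$-good.

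This rule pays for one extra piece at each step. When $\Gamma=1$, we can prevent the number of pieces from growing.

**Lemma 4** *Let $H=W$, $k\ge M$ and $T\ge 0$. If $u$ has at most $k$ pieces, of total size at least $TW(u)$, then each child $ua$ can be given at most $k$ pieces of total size $TW(ua)$.*

The proof is in Appendix A. Suppose that $j\ge1$ pieces witness that $u$ is $(\theta,Z+(M-1)\theta)$-good. Their total size is at least $(Z+k\theta)W(u)$, where $k=\max\{j,M\}$. Iterating Lemma 4 gives a second rule.

- **(R2)** If $\Gamma=1$ and $u$ is $(\theta,Z+(M-1)\theta)$-good, all its descendants at any prescribed depth can be made $(\theta,Z)$-good.

Neither rule limits how far ahead the compressor must look to find the label. For that we need a synchronization step.

**Lemma 5** *Let $\Gamma<\infty$, $1\le s\le n-|u|$ and $\eta=\Gamma M^{-s}$. If $u$ is $(\theta+\eta Z,\,Z+s\theta)$-good, then every $uv$ with $|v|=s$ can be made $(\theta,Z)$-good in such a way that all its pieces descend from a single piece at $u$.*

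**Proof** Place the words $v\in\mathcal X^s$ on a line in lexicographic order, giving $v$ a segment of length $ZM^{-s}W(uv)$. Between consecutive words $v<v'$, leave a gap of length $\theta M^{-|z|}H(uz)$, where $z$ is the shortest prefix of $v'$ that is not a prefix of $v$.

Each $z$ accounts for at most one gap, and $M^{-j}\sum_{|z|=j}W(uz)\le W(u)$ for every $j$. The total length is therefore at most $(Z+s\theta)W(u)$. Each segment has length at most $\eta ZH(u)$.

By hypothesis, we can cover the line with consecutive closed intervals of lengths $c_i-(\theta+\eta Z)H(u)\ge0$, where the $c_i$ are sizes of distinct pieces at $u$. Assign each word to the first interval containing the left endpoint of its segment. The set $A_i$ assigned to piece $i$ consists of consecutive words, and spans a length of at most $c_i-\theta H(u)$.

Fix a nonempty $A_i$. For a prefix $z$ of a word in $A_i$, let $D(z)$ be $M^{|z|}$ times the length spanned by the words of $A_i$ beginning with $z$. Then $D(v)=ZW(uv)$ for $v\in A_i$. If $za_1<\dots<za_r$ are the children of $z$ that are prefixes of words in $A_i$, then

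$$MD(z)=\sum_{j=1}^rD(za_j)+\sum_{j=2}^r\theta H(uza_j).$$

Piece $i$ alone covers $(\theta H(u),D(\emptyset))$. Apply Lemma 3 down this tree of prefixes, separately for each $i$. ∎

### 3.2 Shtarkov bound for sequential side information

We can now state the main result.

**Theorem 1 (Sequential Shtarkov bound)** *The following hold for every expert class.*

*(a) With unlimited lookahead,*

$$\log S_\infty\le\mathcal V_{n,\infty}\le\min\{\log(1+nS_\infty),\ \log S_1+\log M\}.$$

*(b) For $1\le d<\infty$ and $1\le\Gamma<\infty$,*

$$\log S_{K^d}\le\mathcal V_{n,d}\le\log S_\Gamma+\log(n+1)+4n\sqrt\Gamma\,M^{-d/4}.$$

*(c) For $8\log_Mn+6\le d\le n$,*

$$\mathcal V_{n,d}\le\log S_1+\log\frac nd+\log\Big(M+\log\frac nd\Big)+O(1),$$

*where the implied constant is absolute.*

**Proof** The lower bounds follow from Lemma 1. For the upper bounds we use the least envelopes (2) and Lemma 2.

*Unlimited lookahead.* A root piece of size $H(\emptyset)+nW(\emptyset)$ makes the root $(1,n)$-good, and (R1) then makes all leaves $(1,0)$-good. For $\Gamma=\infty$ we have $H(\emptyset)=\max w\le1$, which proves the first bound in (a). Since $H\le W$, the same construction proves (b) when $d\ge n$.

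For the second bound in (a), take $\Gamma=1$ and a root piece of size $MS_1$. Lemma 4 with $k=T=M$ gives each leaf $x$ at most $M$ pieces of total size $Mw(x)$. One of them has size at least $w(x)$.

*Finite lookahead.* Let $d\le n$, $l=\lceil d/2\rceil$ and $1\le s\le l$. Divide time into $B=\lceil n/l\rceil$ blocks of length $l$, the last possibly shorter. Use Lemma 5 on the first $s$ steps of each block, and (R1) or (R2) on the rest. If the last block is shorter than $s$, use only (R1) there.

Consider a time $t$ in block $j$. If $jl+s\le n$, Lemma 5 ensures that $x^{jl+s}$ determines the first $jl$ messages. Otherwise $n<jl+s$, and the whole sequence determines them. As $jl+s\le t+2l-1\le t+d$, the compressor has lookahead $d$.

*Loss analysis.* Let $b_j$ be the length of block $j$. When $\Gamma=1$, rule (R2) allows us to replace $b_j$ by $\min\{b_j,s+M-1\}$. To finish block $j$ with $(\theta,Z)$-good nodes, it suffices to start it with $(\theta',Z')$-good nodes, where

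$$Z'=Z+b_j\theta,\qquad\theta'=\theta+\eta Z',\qquad\eta=\Gamma M^{-s}.$$

Run this recursion backwards from $(1,0)$. With $\xi=Z/\theta$, it becomes

$$\xi'=\frac{\xi+b_j}{1+\eta(\xi+b_j)},\qquad\frac{\theta'}\theta=1+\eta(\xi+b_j).$$

Put $b=\max_jb_j$. The first map is increasing in $\xi$ and preserves the inequality $\xi\le\sqrt{b/\eta}$. Thus $\theta'/\theta\le1+\sqrt{b\eta}+b\eta\le e^{2\sqrt{b\eta}}$. Also $\xi'\le\xi+b_j$. A root piece of size $\theta(1+\xi)S_\Gamma$ suffices, so

$$\mathcal V_{n,d}\le\log S_\Gamma+\log\Big(1+\sum_jb_j\Big)+2B\sqrt{b\eta}. \tag{3}$$

For (b), take $s=l$ and use $\sum_jb_j\le n$, $b\le l$ and $B\le2n/l$.

For (c), take $\Gamma=1$ and $s=2+\lceil4\log_MB\rceil$, which is at most $l$ by the assumption on $d$. Then $b\le s+M-1\le sM\le2M^{1+s/2}$, so $B^2b\eta\le2$. Finally, $\sum_jb_j\le B(s+M-1)$ and $B\le3n/d$. ∎

For regular causal experts, part (a) gives

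$$\log S\le\mathcal V_{n,\infty}\le\log(1+nS).$$

Such classes have $S\ge1$, so the case $n=1$ implies (1).

The proof applies to any nonzero $w:\mathcal X^n\to[0,1]$. In particular, let $Q$ be a distribution whose conditional probabilities are all at most $1/M$. Then $H(u)=W(u)=M^{|u|}Q(u)$ is a $1$-envelope of $w=M^nQ$. We obtain a system with

$$L_{\mathsf g}(x)\le\log\frac1{Q(x)}-n\log M+\Delta\qquad\text{for all }x,$$

where $\Delta=\log\min\{M,n+1\}$ for unlimited lookahead, and $\Delta$ is the penalty in (b) or (c) otherwise. This is the sequential counterpart of their Lemma 3 that Shkel et al. (2018) ask for.

### 3.3 Sharp bound for batch side information

For $n=1$ we can identify the best upper bound in terms of $M$ and $S$. The compressor is the greedy rule of Graham (1969), also used by Shkel and Verdú (2018). For other links between coding and number partitioning, see Ahmadypour and Gohari (2020).

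**Theorem 2 (Batch regret)** *For $n=1$,*

$$e^{\mathcal V}=\min_{\mathsf g_{\mathsf c}}\max_m\sum_{x:\,\mathsf g_{\mathsf c}(x)=m}w(x)\le\max_{k\in\mathbb Z_{\ge0}}(k+1)\min\Big\{1,\frac{MS}{kM+1}\Big\}\le S+1-\frac1M.$$

*For every $M\ge2$ and $S\ge1+1/M$, some class of regular experts attains equality in the first inequality.*

**Proof** A predictor can give each $x$ in a cell of $\mathsf g_{\mathsf c}$ probability at least $w(x)/C$ exactly when the cell has weight at most $C$. This proves the identity.

Insert the symbols in decreasing order of weight, each into a lightest cell. Suppose a weight $z$ joins a cell with $k$ elements and weight $\Lambda$. Then $kz\le\Lambda\le k$ and $M\Lambda+z\le MS$, so $z\le MS/(kM+1)$. Hence $\Lambda+z\le k+1$ and

$$\Lambda+z\le S+\Big(1-\frac1M\Big)z\le\frac{(k+1)MS}{kM+1}.$$

This proves the first inequality. For the second, put $z_k=\min\{1,MS/(kM+1)\}$ and write $(k+1)z_k=(k+1/M)z_k+(1-1/M)z_k$.

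If $S\ge1+1/M$, the maximum occurs at some $k\ge1$, and $kz_k\ge1$. Take $kM+1$ symbols of weight $z_k$. If $z_k=1$, add symbols of weight at most one until the total is $MS$.

For each symbol $x$, choose a partition in which every cell contains $k$ designated symbols of weight $z_k$, all different from $x$. Give $x$ probability $w(x)$, and spread the remaining probability in each cell evenly over its designated symbols. These regular experts have supremum $w$. Finally, every partition puts $k+1$ symbols of weight $z_k$ in one cell. ∎

The gap in (1) is therefore smaller than $1/S$. The same proof covers countable alphabets with $S<\infty$, with an infimum in place of the minimum.

## 4. Expert classes

We apply Theorem 1 to finite classes, and then construct classes that show how tight it is.

### 4.1 Finite classes

Suppose $\mathcal F$ consists of $N$ experts with lookahead $d_0$. Apply Lemma 1 to each expert, compared with itself, and add the envelopes. This gives $S_{K^{d_0}}\le N$. For $n\ge2$, Theorem 1(b) yields

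$$\mathcal V_{n,d}\le\log N+\log(n+1)+4\qquad\text{if }d\ge2d_0\log_MK+4\log_Mn. \tag{4}$$

**Example 1 (Three static experts)** *Let $K=3$ and $M=2$. Expert $i$ signals whether $x_t=i$, and predicts uniformly among the symbols consistent with its message. Against a causal system, we can always choose a next symbol that receives probability at most $1/2$. The best expert loses at most $\frac{2n}3\log2$, so $\mathcal V_{n,0}\ge\frac n3\log2$. By (4), lookahead $\lceil4\log_2n\rceil$ reduces the regret to at most $\log n+O(1)$.*

### 4.2 Tree experts

A *tree expert* selects $M$ candidate symbols after each history, and its message names the candidate that occurs. It is regular and causal. Its loss is zero on a complete $M$-ary subtree and infinite elsewhere. Thus the indicator of any union of such subtrees is a possible $w$.

**Example 2 (One exceptional symbol)** *Let $\mathcal X=\{0,\dots,M\}$, and let $w$ indicate the sequences with at most one zero. By (2), $S_\infty=S_1=1+n/M$.*

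*Given a system with regret at most $\log C$, let $N(u)$ be the sum of $\lfloor c(\sigma)\rfloor$ over states at $u$. By (C1), $N(u)\ge1$ if $u$ has at most one zero. By (C2), $MN(u)\ge\sum_aN(ua)$. Since $N$ is an integer, induction gives $N(u)\ge n-|u|+1$ when $u$ has no zero. Hence $C\ge n+1$.*

*The first upper bound in Theorem 1(a) is therefore tight as $M\to\infty$, and the second is tight as $n\to\infty$.*

**Example 3 (Late branching)** *Let $K=M^2$ and let $n$ be even. Let $w$ indicate the sequences that lie in $\{1,\dots,M\}^n$ or begin with $n/2$ ones. Then $S\le2$. Every $\Gamma$-envelope has $W(1^{n/2})\ge M^{n/2}$, and so $W(\emptyset)\ge M^{n/2}/\Gamma$. Lemma 1 gives $\mathcal V_{n,d}\ge(n/2-2d)\log M$.*

The next lemma shows that a penalty of order $\log n$ requires lookahead of order at least $\log n$.

**Lemma 6** *For the class of all tree experts on $K=2M+1$ symbols,*

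$$\mathcal V_{n,d}\ge\log S_1+\Big\lfloor\frac n{3d+1}\Big\rfloor\log\big(1+K^{-4d-1}\big).$$

**Proof** Here $w\equiv1$ and $S_1=(K/M)^n$. Append $d$ symbols that the system ignores. For a state $\sigma$ at time $t$, let $N(\sigma)\in[1,K^d]$ count the words $x_{t+1}^{t+d}$ that produce it.

Over the next $\tau$ steps, $K^\tau N$ continuations are divided among $M^\tau$ message strings. Choose a string that receives the most. By (C2), one of its states has a ratio $N/c$ at least $(K/M)^\tau$ times that of $\sigma$.

When $\tau=3d+1$, we have $M^\tau>N$ and $\gcd(K,M)=1$, so $M^\tau$ does not divide $K^\tau N$. The chosen string receives at least $(K^\tau N+1)/M^\tau$ continuations, which gains a further factor of at least $1+K^{-4d-1}$. Iterate, noting that the ratio starts at $K^d/C$ and ends at no more than $K^d$. ∎

### 4.3 Nearly lossless experts

In view of Theorem 1(a), one might hope for a bounded penalty once the lookahead is moderately large. Our last result rules this out for all $d=o(n)$.

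**Theorem 3 (Cost of limited lookahead)** *For each $M\ge2$ there is a constant $A$ with the following property. If $d\ge\log_Mn$ and $n/d\ge A$, some class of regular causal experts on $2M+1$ symbols has*

$$\mathcal V_{n,d}\ge\log S_1+\log\frac nd-6\log\log\frac nd-A.$$

The proof is in Appendix B. The experts are lossless on long stretches, where an efficient system must keep the conditional probability of each message history close to the reciprocal of an integer. Occasional, slightly lossy steps make this costly to maintain.

For fixed $M$ and $8\log_Mn+6\le d=o(n)$, Theorems 1(c) and 3 give

$$\sup_{\mathcal X,\mathcal F}\big(\mathcal V_{n,d}-\log S_1\big)=\log\frac nd+O\Big(\log\log\frac nd\Big).$$

## 5. Discussion

We have extended the Shtarkov bound for coded side information to messages sent over time. For fixed $M$, the worst-case excess over $\log S_1$ is linear in $n$ with constant lookahead, and has leading term $\log(n/d)$ for sublinear lookahead above a multiple of $\log n$. With unlimited lookahead it tends to $\log M$. In that last regime, one bit per step costs a single $\log2$ over the whole horizon.

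Some questions remain. We have not matched the $\log\log(n/d)$ terms, nor the exponents in Theorem 1(b) and Lemma 6. The two sides of Theorem 1(b) generally use different values of $\Gamma$, so they need not be close for every class. Finally, our constructions work on the full tree of sequences, and it would be useful to find efficient versions for structured classes.

## Appendix A. Proof of Lemma 4

The task resembles splittable bin packing with cardinality constraints (Epstein et al., 2012), for which Kling et al. (2017) also use a sliding window.

If $TW(u)=0$, pieces of size zero suffice. Otherwise, trim and rescale the pieces to have total size one, and pad with zeros to obtain exactly $k$ pieces. Let $c^*$ be the largest size. We have $M$ copies of this collection, and demands $r_a=W(ua)/W(u)\le1$ with $\sum_ar_a\le M$.

Serve the demands in decreasing order, opening copies as needed and keeping all leftovers in a pool. We maintain the invariant that the pool has at most $j$ pieces when $j$ copies have been opened.

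Let $r$ be the next demand. If the pool has total size at least $r$, serve it from the pool. This uses at most $M\le k$ pieces and preserves the invariant. Otherwise an unopened copy remains, so $j\le M-1\le k-1$. Open it.

If $r\ge1-c^*$, serve the demand from the new copy, leaving only a part of its largest piece. The invariant is preserved.

If $r<1-c^*$, list the pool followed by the new copy. Take the first window of $k$ consecutive pieces with total size at least $r$. Such a window exists because the last one has total size one.

- Suppose it is not the initial window. Its first $k-1$ pieces lie in the preceding window, so their total is less than $r$. Use all of them and part of the last piece. The pool then has at most $j+1$ pieces.

- Suppose it is the initial window. Serve $r$ from the start of the list, which exhausts the pool. Lay the rest of the new copy and the unopened copies end to end, each in the same order, and serve all remaining demands by consecutive intervals. Any $k-1$ consecutive whole pieces have total size at least $1-c^*$, which exceeds every remaining demand. Thus no interval uses more than $k$ pieces. ∎

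## Appendix B. Proof of Theorem 3

**Parameters.** Put $\nu=n/d$ and $\varepsilon=\kappa(\log\nu)^4/\nu$, where $\kappa\ge1$ is an absolute constant. Define

$$\lambda=\frac1{\log(1/\varepsilon)},\quad p=1+\lambda,\quad\delta=\frac{\lambda\varepsilon}{40},\quad\beta=\frac1{1+\varepsilon},\quad J=\Big\lceil\frac{400}{\lambda^2}\Big\rceil,\quad G=\Big\lceil\frac4{\lambda\delta}\Big\rceil.$$

We will use $G$ rounds of length $(2J+3)d+1$. Their total length is $O(d\varepsilon^{-1}\log^4(1/\varepsilon))$, which is at most $n$ if $\kappa$ is large enough. Taking $A$ large ensures $\varepsilon\le1/(100M)$ and $M^{-d}\le1/n\le\delta/4$. In particular, $1<p<2$.

**Experts.** Let $\mathcal X=\{0,\dots,2M\}$. Define $w(u)$, for every node $u$, as a product of one factor per step.

- At a *plain* step, the symbols $1,\dots,M$ have factor one and the others have factor zero.
- At a *split* step, the symbols $1,\dots,M$ have factor $\beta$, the symbol $0$ has factor $M\varepsilon\beta$, and the symbols above $M$ have factor $\varepsilon\beta$.

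A *stretch* consists of $d$ plain steps. A round consists of $J+1$ stretches, one split step, and $J+2$ further stretches. A path *stops* if a symbol above $M$ occurs, or if the last stretch of a round consists entirely of ones. All steps after stopping, and all steps after round $G$, are plain.

At plain steps, the experts name the symbol. At split steps, they send $i$ for the symbols $i$ and $M+i$, and send $1$ for the symbol $0$. Given message $i$, they put probabilities $\beta$ and $\varepsilon\beta$ on $i$ and $M+i$. Given message $1$, they may instead put $M\varepsilon\beta$ on $0$ and $1-M\varepsilon\beta\le\beta$ on $1$. We allow either choice after every history. These experts are regular and causal, and their supremum is $w$.

Let $g(u)$ count the split times after $|u|$ if $u$ has not stopped, and let it be zero otherwise. Then $H(u)=W(u)=w(u)(1+\varepsilon g(u))$ is a $1$-envelope. Indeed, it is nonincreasing along paths, and at a split step

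$$\frac1M\sum_aW(ua)=w(u)\big(1+\varepsilon(g(u)-1)+\varepsilon\beta\big)\le W(u).$$

Consequently,

$$S_1\le1+G\varepsilon=O(\log^2\nu). \tag{5}$$

**A potential for states.** From now on, consider only sequences with no symbol above $M$. On these, $Q(x)=M^{-n}w(x)$ is a probability distribution. Fix a system with lookahead $d$ and regret at most $\log C$, and keep only states of positive probability under $Q$. For $\sigma=(u,m^t)$, define

$$\mu(\sigma)=Q[m^t\mid u],\qquad\gamma(\sigma)=\frac{c(\sigma)}{w(u)},\qquad\rho(\sigma)=\frac{\gamma(\sigma)^p}{\mu(\sigma)}.$$

The values of $\mu$ at a node sum to one. Hence, over the states at any node,

$$\min_\sigma\rho(\sigma)\le\sum_\sigma\gamma(\sigma)^p. \tag{6}$$

Suppose $\sigma$ is at the start of a stretch. Let $A_\sigma$ be the set of words $v\in\{1,\dots,M\}^d$ for which $uv$ produces $\sigma$. Then $|A_\sigma|=\mu(\sigma)M^d$. Because the lookahead is $d$, *every* state at or below such a node $uv$ descends from $\sigma$.

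For $v\in A_\sigma$, let $z_i\in[0,1]$ be the capacities at $uv$ divided by $c(\sigma)$. Set $T_v=\sum_iz_i$ and $E_v=\sum_iz_i^p$. Write $\|z\|$ for the distance from $z$ to the nearest integer. On $[0,1]$ we have $z-z^p\ge\lambda z(1-z)\ge\frac\lambda2\|z\|$. Subadditivity of $\|\cdot\|$ and (C2) give

$$E_v\le T_v-\frac\lambda2\|T_v\|,\qquad\sum_{v\in A_\sigma}T_v\le M^d. \tag{7}$$

Some $v$ has $T_v\le1/\mu(\sigma)$, and $T\mapsto T-\frac\lambda2\|T\|$ is increasing. By (6), some descendant $\sigma'$ at the end of the stretch satisfies

$$\rho(\sigma')\le\rho(\sigma)\Big(1-\frac\lambda2\,\mu(\sigma)\Big\|\frac1{\mu(\sigma)}\Big\|\Big). \tag{8}$$

**Lemma 7** *Let $0<R'\le1/(16M\varepsilon)$. If all unstopped states at the end of a round have $\rho\ge R'$, then all unstopped states at its start have $\rho\ge(1+\delta/2)R'$.*

**Proof** We consider only paths that are unstopped at the start of the round. Let *level $j$* be the time $j$ stretches after the split step, and set $R=(1-M^{-d})R'$.

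*Step 1: preliminary bounds.* Below a state $\sigma$ at level $J$, there are $\mu(\sigma)M^d(M^d-1)$ unstopped nodes at the end of the round. By (6), each has $\sum\gamma^p\ge R'$. By (C2), their combined sum is at most $M^{2d}\gamma(\sigma)^p$. Thus $\rho(\sigma)\ge R$, and (8) gives

$$\rho\ge R\qquad\text{at levels }0,\dots,J. \tag{9}$$

Now let $\sigma$ be at the start of one of the first $J+1$ stretches, $\tau$ steps before level $0$. There are $\mu(\sigma)M^\tau$ nodes below it at level $0$ whose split symbol is nonzero. The same count gives $\rho(\sigma)\ge\beta^pR\ge e^{-2\varepsilon}R$.

Also $\gamma(\sigma)\ge\beta$. To see this, follow a word of $A_\sigma$ and then use only ones. This path acquires one factor $\beta$ and then stops, so (C1) applies.

*Step 2: a nearly integral state.* Since $(1+\delta)R\ge(1+\delta/2)R'$, it suffices to rule out a starting state with $\rho<(1+\delta)R$. Suppose there is one, and follow (8) for $J$ stretches. If $\mu\|1/\mu\|>\delta$ every time, we reach a state with

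$$\rho<(1+\delta)Re^{-J\lambda\delta/2}\le(1+\delta)Re^{-5\varepsilon}<e^{-2\varepsilon}R,$$

contrary to Step 1. Hence some state $\sigma$ on this path, at a node $u$, satisfies

$$\rho(\sigma)<(1+\delta)R,\qquad|k\mu(\sigma)-1|\le\delta$$

for an integer $k\ge1$. Using $\gamma(\sigma)\ge\beta$, we obtain

$$k\le\frac{(1+\delta)\rho(\sigma)}{\gamma(\sigma)^p}\le2R\le\frac1{8M\varepsilon}. \tag{10}$$

*Step 3: rescaling.* For $\sigma$ and its descendants, define

$$y(\sigma')=\frac{c(\sigma')}{\beta w(u)}\Big(\frac kR\Big)^{1/p}.$$

Then $y(\sigma)\le(1+\varepsilon)(1+\delta)^2\le1+\alpha$, where $\alpha=\varepsilon+3\delta$. For descendants at levels $0,\dots,J$, define

$$q(\sigma')=\begin{cases}k\mu(\sigma'),&\text{if the split symbol is nonzero},\\ k\mu(\sigma')(M\varepsilon)^p,&\text{if it is zero}.\end{cases}$$

Inequality (9) says that $y^p\ge q$.

Let $\tau_j$ be the number of steps from $\sigma$ to level $j$. Write $\langle F\rangle_j=M^{-\tau_j}\sum F(\sigma')$, summing over the descendants at that level. They occupy $\mu(\sigma)M^{\tau_j}$ nodes of the first kind and $\mu(\sigma)M^{\tau_j-1}$ of the second. Therefore

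$$\langle q\rangle_j=k\mu(\sigma)(1+M^\lambda\varepsilon^p)\ge(1-\delta)(1+M^\lambda\varepsilon^p). \tag{11}$$

For each message string, the values of $y$ sum to at most $1+\alpha$, by (C2). Convexity of $y^p$ then gives

$$\langle y^p\rangle_0\le(1+\alpha)^2,\qquad\langle\min\{y^p,1\}\rangle_j\le1+\alpha^p. \tag{12}$$

*Step 4: at some level, $q$ barely exceeds one.* Suppose $q(\sigma')>1$ at a level $j<J$. By (10), its split symbol is nonzero. Apply (7) to $\sigma'$. At each node reached through $A_{\sigma'}$ we have $\sum y^p\ge\sum q=k$, so

$$T_v\ge E_v\ge k(1+\alpha)^{-p}\ge k-2k\alpha\ge k-\tfrac12.$$

It follows that $\|T_v\|\ge k-T_v$. Summing (7) over $v$ now gives

$$M^{-d}\sum_vE_v\le1-\frac\lambda2\big(q(\sigma')-1\big).$$

For every other state, the left side is at most one. Since $y^p\ge q$, we conclude that

$$\langle y^p\rangle_j-\langle y^p\rangle_{j+1}\ge\frac\lambda2\langle(q-1)_+\rangle_j.$$

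By (11) and (12), the left sides sum over $j<J$ to at most $(1+\alpha)^2-(1-\delta)\le5\varepsilon$. Thus some $j$ satisfies

$$\langle(q-1)_+\rangle_j\le\frac{10\varepsilon}{\lambda J}\le\delta. \tag{13}$$

*Step 5: contradiction.* We have $q\le\min\{y^p,1\}+(q-1)_+$. At the level just found, (11)–(13) give

$$(1-\delta)(1+M^\lambda\varepsilon^p)\le1+\alpha^p+\delta.$$

Since $M^\lambda\varepsilon^p\le1$ and $\alpha^p\le\varepsilon^p+6\delta$, this implies

$$(M^\lambda-1)\varepsilon^p\le9\delta=0.225\,\lambda\varepsilon.$$

But $\varepsilon^p=\varepsilon/e$, so the left side is at least $\lambda\varepsilon(\log2)/e>0.25\,\lambda\varepsilon$. ∎

**Regret analysis.** After round $G$ all steps are plain, so (C1) gives $\gamma\ge1$, and hence $\rho\ge1$. At the root, $\rho=C^p$. Apply Lemma 7 backwards through the rounds. Since $(1+\delta/2)^G\ge e^{G\delta/4}\ge1/\varepsilon$, we obtain $C^p\ge1/(16M\varepsilon)$. Using $1/p\ge1-\lambda$,

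$$\log C\ge\log\frac1\varepsilon-1-\log(16M)=\log\nu-4\log\log\nu-\log(16e\kappa M).$$

Combining this with (5), and increasing $A$ if necessary, proves Theorem 3. ∎
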